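# A Short Proof for Regression with Strongly Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Jones, Finn and Hengartner showed that weighted least squares estimates generically become exact as the errors become fully correlated. We prove their theorem by applying the Cauchy–Schwarz inequality to the difference of two standardized errors. The proof uses neither spectral theory nor the Gauss–Markov theorem. It also gives an explicit variance bound whose constant is best possible for every design.*

## 1 Introduction

Strong correlation between measurement errors can make a fit more accurate. Prompted by reconstructions of plasma equilibria, Jones, Finn and Hengartner [1] proved that at a fixed sample size the uncertainty generically disappears altogether in the limit of full correlation. Our aim is a simpler proof of their theorem.

The model is

$$\mathsf{Y} = \mathsf{X}\beta + \eta, \tag{1}$$

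where $\mathsf{X}$ is an $n\times m$ matrix of rank $m<n$ with rows $X_i^t$. The errors $\eta_i$ have mean zero, standard deviations $\sigma_i>0$, and a positive definite covariance matrix with entries $\Sigma_{ij}=\sigma_i\sigma_j\varrho_{ij}$. The weighted least squares estimate and its covariance matrix are

$$\hat\beta=\mathsf{V}\mathsf{X}^t\Sigma^{-1}\mathsf{Y},\qquad \mathsf{V}=(\mathsf{X}^t\Sigma^{-1}\mathsf{X})^{-1}. \tag{2}$$

Distance from full correlation is measured by

$$\kappa=\max_{i,j}\,(1-|\varrho_{ij}|).$$

Theorem 1 of [1] states that $\mathrm{trace}(\mathsf{V})\to0$ as $\kappa\to0$, provided the leading eigenvector of the limiting error covariance lies outside the column space of $\mathsf{X}$. Under the same hypothesis we prove that $\mathrm{trace}(\mathsf{V})\le 2m\kappa/c^2$, where $c>0$ is explicit and is fixed by the design and the signed standard deviations.

Section 2 shows the idea for two observations. Section 3 contains the whole proof and compares it with earlier arguments. Section 4 shows that the constant is sharp. Section 5 treats more general limits, nonlinear models and the converse, and Section 6 summarizes.

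## 2 An example with two observations

Take two measurements of a common mean $\mu$, with correlation $0\le\varrho<1$, and put $\tau_i=1/\sigma_i$. Equation (2) gives

$$\frac1{V}=\frac{(\tau_1-\tau_2)^2}{2(1-\varrho)}+\frac{(\tau_1+\tau_2)^2}{2(1+\varrho)}. \tag{3}$$

The first term comes from the difference $\tau_1Y_1-\tau_2Y_2$, which has mean $(\tau_1-\tau_2)\mu$ and variance $2(1-\varrho)=2\kappa$. If $\tau_1\ne\tau_2$, this term alone forces $V\le2\kappa/(\tau_1-\tau_2)^2$.

The example, and the cancellation of noise in this difference, are in Section 2 of [1]. The same two-measurement effect has been described in precision measurement [2] and in neural coding [3]. For general $n$ and $m$, Ref. [1] replaces the difference by the eigenvectors of $\Sigma$. We shall see that one difference still suffices, if the pair is allowed to depend on the direction in parameter space.

## 3 The variance in the limit of full correlation

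As in [1], the $\sigma_i$ are fixed and $\varrho_{ij}\to e_ie_j$ as $\kappa\to0$, with signs $e_i=\pm1$. Put $s_i=e_i\sigma_i$. The limiting covariance is $ss^t$, with leading eigenvector $v_1=s/\|s\|$, so the hypothesis on $v_1$ says that $s$ is outside the column space of $\mathsf{X}$. Close to the limit, the correlations have their limiting signs:

$$e_ie_j\varrho_{ij}=|\varrho_{ij}|\quad\text{for all } i,j. \tag{4}$$

For each pair $i,j$, define a *contrast* $u\in\mathbb{R}^n$ by $u^ty=y_i/s_i-y_j/s_j$. Under (4), every contrast satisfies

$$u^t\Sigma u=2-2e_ie_j\varrho_{ij}\le2\kappa. \tag{5}$$

THEOREM 1. *Let $\mathsf{X}$ have rank $m<n$, and let $s$ lie outside its column space. Then*

$$c=\min_{\|b\|=1}\ \max_{i,j}\left(\frac{X_i^tb}{s_i}-\frac{X_j^tb}{s_j}\right) \tag{6}$$

*is positive and, whenever (4) holds, $a^t\mathsf{V}a\le2\kappa/c^2$ for every unit vector $a$. In particular, $\mathrm{trace}(\mathsf{V})\le 2m\kappa/c^2\to0$ as $\kappa\to0$.*

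**Proof.** For $b\neq0$, the vector $\mathsf{X}b$ is not a multiple of $s$, so the maximum in (6) is positive. It is continuous in $b$ and the unit sphere is compact, so $c>0$.

Put $\nu=a^t\mathsf{V}a>0$, $b=\mathsf{V}a$ and $y=\mathsf{X}b$. Then $\|b\|\ge a^tb=\nu$, and $y^t\Sigma^{-1}y=b^t\mathsf{V}^{-1}b=\nu$. By (6), some contrast $u$ has $u^ty\ge c\|b\|\ge c\nu$. The Cauchy–Schwarz inequality for $u$ and $\Sigma^{-1}y$, in the inner product $p^t\Sigma q$, gives

$$c^2\nu^2\ \le\ (u^ty)^2\ \le\ (u^t\Sigma u)\,(y^t\Sigma^{-1}y)\ \le\ 2\kappa\,\nu. \tag{7}$$

Hence $\nu\le2\kappa/c^2$. Summing over the $m$ coordinate vectors $a$ bounds the trace. □

**Remark.** The middle inequality of (7) says only that the correlation between the estimation error $a^t(\hat\beta-\beta)$ and the difference $\eta_i/s_i-\eta_j/s_j$ is at most one in absolute value. The inequality is classical. It is the usual bound on the increments of a function in a reproducing kernel space [4], a framework applied to regression by Parzen [5]. Our contribution is the observation that it proves the theorem directly, with the best constant.

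**Remark.** The only published proof of the general theorem that we know is that of [1]. It diagonalizes $\Sigma$ and follows the eigenvalues and leading eigenvector to the limit. It then discards the noisiest transformed observation and bounds a Rayleigh quotient for a reduced design matrix, which varies with $\kappa$ and must remain uniformly of full rank. The proof above needs no decomposition of $\Sigma$ and no perturbation argument, because the contrasts do not depend on $\kappa$.

The shortest other argument we know is implicit in the heuristic of [1], and we regard it as folklore. One constructs a matrix $\mathsf{A}$ with $\mathsf{AX}=\mathsf{I}$ and $\mathsf{A}s=0$. The Gauss–Markov theorem in Aitken's form [6] says that $\mathsf{A}\Sigma\mathsf{A}^t-\mathsf{V}$ is positive semidefinite whenever $\mathsf{AX}=\mathsf{I}$, and one then lets $\Sigma\to ss^t$. That argument is also brief, but it needs a second estimator and an optimality theorem to compare the two. Our proof needs neither. It keeps only a scalar inequality from which that theorem can be derived, and applies it to a vector with two nonzero entries.

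## 4 Implications for the rate of convergence

Using a single pair of observations might seem wasteful. In the worst case over the correlations, however, it loses nothing to first order.

THEOREM 2. *For every $\mathsf{X}$ and $s$ as in Theorem 1, there are a unit vector $b$ and a family of positive definite covariances $\Sigma\to ss^t$, with $\Sigma_{ii}=\sigma_i^2$, along which $b^t\mathsf{V}b/\kappa\to2/c^2$.*

**Proof.** Let $b$ attain the minimum in (6) and put $z_i=X_i^tb/s_i$, so that $\max_{i,j}|z_i-z_j|=c$. For small $\theta>0$, let $\phi_i=\arcsin(\theta z_i)$ and

$$\eta_i=s_i\left[\alpha\sin\phi_i+\left(\sqrt{1-\theta^4}\,\xi_0+\theta^2\xi_i\right)\cos\phi_i\right],$$

where $\alpha,\xi_0,\ldots,\xi_n$ are uncorrelated with mean zero and variance one. Then $\Sigma_{ii}=\sigma_i^2$, and the terms in $\xi_1,\ldots,\xi_n$ make $\Sigma$ positive definite. For $i\ne j$,

$$e_ie_j\varrho_{ij}=\cos(\phi_i-\phi_j)-\theta^4\cos\phi_i\cos\phi_j=1-\tfrac12\theta^2(z_i-z_j)^2+O(\theta^4).$$

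Thus (4) holds for small $\theta$, and $\kappa=\tfrac12c^2\theta^2+O(\theta^4)$.

The term of $\eta$ containing $\alpha$ is $\theta\alpha\mathsf{X}b$. By (2), $\hat\beta-\beta$ is therefore $\theta\alpha b$ plus a vector uncorrelated with $\alpha$. Together with Theorem 1, this gives

$$\theta^2\le b^t\mathsf{V}b\le 2\kappa/c^2=\theta^2+O(\theta^4).$$

Letting $\theta\to0$ completes the proof. □

The bound also applies to the sampling problem in Section 4 of [1]. There a common mean is measured at equally spaced points $x_i$ of $[0,1]$, including both ends, with $\sigma_i=1/\tau(x_i)$ and $\varrho_{ij}=\exp(-|x_i-x_j|/\delta)$. We have $\kappa\le1/\delta$ and $c\ge|\tau(1)-\tau(0)|$. If $\tau(0)\neq\tau(1)$, then for any number of points

$$V\le\frac{2}{\delta\,(\tau(1)-\tau(0))^2}. \tag{8}$$

For linear $\tau$, this matches the large-$\delta$ behavior of equation (26) of [1].

## 5 Extensions and the converse

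### 5.1 Limiting covariance of any rank

Suppose that $\Sigma\to\Sigma_0$, and that the column spaces of $\Sigma_0$ and $\mathsf{X}$ meet only in zero. Replace the contrasts by $\pm u_1,\ldots,\pm u_k$, where the $u_l$ form a basis of the null space of $\Sigma_0$. A vector orthogonal to every $u_l$ lies in the column space of $\Sigma_0$. Hence

$$c_0=\min_{\|b\|=1}\max_l|u_l^t\mathsf{X}b|>0,\qquad\text{while}\qquad \varepsilon=\max_l u_l^t\Sigma u_l\to0.$$

The chain (7) now gives $a^t\mathsf{V}a\le\varepsilon/c_0^2$, so again $\mathrm{trace}(\mathsf{V})\to0$. In particular, the convergence in Theorem 1 persists when the $\sigma_i$ vary with $\kappa$ and converge.

### 5.2 Nonlinear regression

Ref. [1] indicates that the phenomenon extends to nonlinear models. Since our argument does not rely on optimality among linear estimators, it gives a bound there too.

Let $\mathsf{Y}=f(\beta)+\eta$, assume (4), and write $\|y\|_*^2=y^t\Sigma^{-1}y$. Let $\hat\beta$ be a measurable minimizer of $\|\mathsf{Y}-f(b)\|_*$ over a set $B$ containing $\beta$. Suppose there is $c>0$ such that, for each $b\in B$, some contrast satisfies $u^t(f(b)-f(\beta))\ge c\|b-\beta\|$.

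For $y=f(\hat\beta)-f(\beta)$, minimality gives $\|\eta-y\|_*\le\|\eta\|_*$, and so $\|y\|_*\le2\|\eta\|_*$. As in (7),

$$c^2\|\hat\beta-\beta\|^2\le2\kappa\|y\|_*^2\le8\kappa\|\eta\|_*^2.$$

Since $\mathbb{E}\|\eta\|_*^2=n$, we obtain $\mathbb{E}\|\hat\beta-\beta\|^2\le8n\kappa/c^2$.

### 5.3 The vector $s$ in the column space of $\mathsf{X}$

A remark after Theorem 1 in the arXiv version of [1] asserts a converse: if $s$ lies in the column space of $\mathsf{X}$, the limiting variance is positive. This fails without further assumptions on how the limit is approached.

Take $\mathsf{X}=s=(1,1,1)^t$ and

$$\Sigma_{ij}=h+(1-h)\cos((i-j)\theta),\qquad 0<h<1,\quad 0<\theta<1.$$

This is the Gram matrix of the vectors $(\sqrt h,\sqrt{1-h}\cos j\theta,\sqrt{1-h}\sin j\theta)$, $j=1,2,3$. They are three noncollinear points of a plane that misses the origin, so $\Sigma$ is positive definite.

Let $w=(1,-2\cos\theta,1)^t/(2-2\cos\theta)$. Then $\mathsf{X}^tw=1$, and the identity $\cos(x+\theta)+\cos(x-\theta)=2\cos\theta\cos x$ gives $\Sigma w=h\mathsf{X}$. Hence $\mathsf{X}^t\Sigma^{-1}\mathsf{X}=1/h$, that is, $V=h$. With $h=\theta\to0$, we have both $\Sigma\to ss^t$ and $V\to0$.

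## 6 Summary and discussion

The theorem of Jones, Finn and Hengartner rests on two facts. Every difference of two sign-adjusted, standardized observations has variance at most $2\kappa$. Every unit change of the parameters shifts the mean of some such difference by at least $c$. The Cauchy–Schwarz inequality combines them into $a^t\mathsf{V}a\le2\kappa/c^2$, and no design admits a smaller constant.

The same step covers limiting covariances of higher rank and nonlinear models. When $s$ lies in the column space of $\mathsf{X}$, the limiting variance can depend on the path to full correlation, and it may still be zero.
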